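# A Two-Node Counterexample to Homomorphic Retraction for Distributed Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Retraction Theorem of Berwanger, Mathew and Ramanujam turns a winning strategy for an ω-regular objective into a finite-state one, provided its knowledge states are finite and fall into finitely many isomorphism classes. For observable objectives, finitely many classes under homomorphic equivalence were known to suffice. We determine how far these two criteria can be combined.

We construct a two-player game with five positions and a hidden co-Büchi objective in which every knowledge state of every strategy has a homomorphic core of at most two nodes. The game can be won, but not by any computable strategy. Finite memory does suffice for one player, for one-node cores, and for Büchi objectives with cores of bounded size. In the Büchi case, however, solvability is undecidable and the memory has no computable bound, again with two players and two-node cores. The lower bounds rest on a simulation of two-player safety and reachability games that hides only one bit of the position.

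## 1 Introduction

A reactive system can be synthesised by solving an infinite game against its environment. If the system has several components, each with its own observations, the game is played by a team with imperfect information. Solvability is then undecidable, already for two players with a safety or reachability objective [11, 13, 14, 15], and some solvable games have no computable winning strategy [11].

Decidability has been recovered by ordering the players according to their information [4, 9, 14], by requiring recurring common knowledge of the state [2], and recently by restricting the message losses between two processes [6]. Two general criteria are stated directly in terms of the *knowledge states* of the team, which are the connected components of the indistinguishability relations.

The first is due to Berwanger, Kaiser and Puchala [1]. If a game has finitely many knowledge states up to *homomorphic equivalence*, and its ω-regular objective is observable, then it can be solved effectively and finite memory suffices. The second is the Retraction Theorem of Berwanger, Mathew and Ramanujam [3], which is presented there as a generalisation of the first. It allows hidden objectives, but asks for finitely many knowledge states up to *isomorphism*.

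The two hypotheses are far apart. The second bounds the size of the knowledge states, whereas the first only bounds the size of their cores. The weaker hypothesis is the one that holds under recurring hierarchical information [4]. It is therefore natural to ask whether the Retraction Theorem remains true under it. Contracting to cores is unsound for hidden liveness objectives even with one player, where it amounts to the subset construction. But finite memory still suffices for one player, so this does not answer the question.

We answer it for every number of players, every bound on the cores and every set of priorities.

- The stronger theorem **fails** for two players, a co-Büchi objective and cores with two nodes. There need not even be a computable winning strategy (Theorem 11).
- It **holds** for Büchi objectives with any bound on the cores, and for all parity objectives with one-node cores (Theorem 4). Together with the one-player case, these are the only cases in which it holds (Theorem 13).
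- For Büchi objectives it is **not effective**. With two players and two-node cores, solvability is undecidable and the memory has no computable bound (Theorem 12).

In the counterexamples, the bound on the cores holds for all strategies, and neither player can distinguish the two nodes of a core. Up to homomorphic equivalence, the players thus have the same information, and they lack a single bit.

The main tool is a simulation that reduces the hidden part of a position to one bit, at the price of larger action and observation alphabets. It also shows that two-player safety games with four positions are undecidable (Theorem 10). The earlier reductions known to us keep machine states or tiles in the hidden position.

Several ideas are borrowed. Chains of indistinguishable histories carry computations in [5]. Coding relations by oriented paths of equal height, and certifying the absence of a walk by local propagation, are standard for graph homomorphisms [8, 10]. Trading states for symbols goes back to Shannon [16].

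## 2 The Model

We use the model of [3]. In each stage, the players $1,\dots,n$ choose actions and Nature chooses a direction, all from finite sets. A Mealy machine for each player turns the history into a sequence of observations, his *view*. We write $\tau\sim^i\tau'$ if two histories give player $i$ the same view. The objective is a nondeterministic parity tree automaton that reads the outcome of the strategy. On every path, the least priority that recurs must be even.

A *strategy structure* $S$ is a graph in which all nodes are reachable from an initial node $v_\varepsilon$. Each node $v$ has an action profile $f(v)$ and one successor $vd$ for each direction $d$. We write $v\approx^i v'$ if $v$ and $v'$ are reached by $\sim^i$-related histories, and we require $f^i(v)=f^i(v')$ in that case.

An *annotation* labels each node with states of the Mealy machines and of the automaton, respecting their initial states and transitions. An annotated strategy is a *witness* if all its infinite paths satisfy the parity condition. A knowledge state, called a *d-state* in [3], is a connected component of $\bigcup_i\approx^i$, together with its labels and the relations $\approx^i$.

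**Theorem 1** (Retraction Theorem [3]). *If a game has a witness whose d-states are finite and fall into finitely many isomorphism classes, then it has a finite-state winning strategy.*

A *homomorphism* is a map that preserves the labels and each relation $\approx^i$. Two d-states are *homomorphically equivalent* if each maps homomorphically to the other. (In [3], a d-state also retains the strategy edges between its nodes. There are none when the strategy is a tree, and ignoring them only strengthens our positive results.)

A d-state has *width* at most $k$ if it maps homomorphically into a substructure with at most $k$ nodes. The smallest such substructure is its *core*. A witness has width at most $k$ if all its d-states do. For finite d-states, bounded width is the same as having finitely many classes under homomorphic equivalence.

Our lower bounds use a special kind of two-player game. An *arena* has a finite set $Q$ of positions, an initial position $q_\varepsilon$, finite action sets $A^1,A^2$, finite observation sets $B^1,B^2$, and transitions
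$$q\xrightarrow{\;a^1,a^2\,\mid\, b^1,b^2\;}q',$$
at least one for each $(q,a^1,a^2)$. The players choose their actions, Nature chooses a matching transition, and player $i$ observes $b^i$. We consider four objectives:

- *safety*: avoid a position $\bot$;
- *reachability*: reach an absorbing position $\top$;
- *Büchi*: visit a given set infinitely often;
- *co-Büchi*: visit a given set only finitely often.

To put an arena into the format of [3], let the directions enumerate the available transitions, with repetitions where needed. Let both Mealy machines and the automaton track the position. The label of a history is then its last position.

A strategy in an arena is a pair of functions $s^i:(B^i)^*\to A^i$. It is *finite-state* if both are computed by finite Moore machines. Such machines and finite strategy structures translate into each other by the product and subset constructions. The d-states of $s$ are those of the tree of histories that follow $s$. An arena has *width* at most $k$ if every d-state of every strategy does.

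Two histories are *twins* if neither player can distinguish them and they end at different positions. Suppose a d-state contains twins and involves only two positions. Mapping every history to the twin with the same position is then a homomorphism, so the twins form the core.

We rely on the following known results.

**Theorem 2.**

1. *It is undecidable whether a safety arena has a winning strategy, and likewise for reachability arenas* [11, 13, 15].
2. *Some safety arena has a winning strategy but no computable one* [11].

We call two arenas *equisolvable* if they agree on the existence of a winning strategy, of a computable one, and of a finite-state one.

## 3 Cores and Retractions

We begin with the cases in which Theorem 1 can be improved. Let $S$ be an annotated strategy, let $h$ be a homomorphism from $S$ to itself with finite image, and let $T\ge1$. The map $h$ need not respect the edges of $S$.

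The structure $S_{h,T}$ follows $S$ and applies $h$ once every $T$ stages. Its nodes are the pairs $(v,j)$ with $0\le j<T$ that are reachable from $(h(v_\varepsilon),0)$. The node $(v,j)$ has the label and the actions of $v$. Its $d$-successor is $(vd,j+1)$ if $j+1<T$, and $(h(vd),0)$ otherwise.

**Lemma 3.** *$S_{h,T}$ is a finite annotated strategy.*

*Proof.* In every node $(v,j)$, the component $v$ is reached from the image of $h$ in fewer than $T$ steps, so the structure is finite. The nodes $(v,j)$ and $v$ have the same label, actions and successor labels. Hence the annotation is correct, and corresponding edges produce the same observations.

We claim that $\sim^i$-related histories in $S_{h,T}$ lead to nodes $(v,j)$ and $(v',j)$ with $v\approx^i v'$ in $S$. This holds for the empty history. If $v\approx^i v'$ and the edges to $vd$ and $v'd'$ give player $i$ the same observation, then $vd\approx^i v'd'$, and hence also $h(vd)\approx^i h(v'd')$. The claim follows by induction. Player $i$ therefore acts alike at the two histories. ∎

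Call a set of priorities *of Büchi type* if no odd member is smaller than an even one. The parity condition then says that even priorities occur infinitely often.

**Theorem 4.** *Suppose that a game has a witness of finite width $k$. If its priorities are of Büchi type, or if $k=1$, then it has a finite-state winning strategy.*

*Proof.* Every d-state maps into a substructure with at most $k$ nodes. These substructures have finitely many isomorphism types. Fix one substructure of each type, and map every d-state into the appropriate one. This gives a homomorphism $h$ with finite image.

Suppose the priorities are of Büchi type. By König's lemma there is a $T$ such that every path of $T$ nodes starting in the image of $h$ contains an even priority. Every infinite path from the initial node of $S_{h,T}$ is a concatenation of such paths. So $S_{h,T}$ is a witness.

For $k=1$ we use progress measures [3, 7]. An annotated strategy is a witness if, and only if, its nodes can be assigned tuples $\mu(v)$ of ordinals, indexed by the priorities, with the following property. Along each edge leaving a node of priority $p$, the tuple truncated after index $p$ does not increase lexicographically, and it decreases if $p$ is odd.

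For each label, choose a node with that label whose tuple is lexicographically least. Let $h$ send all nodes with that label to it. Labels are constant on d-states, so $h$ is a homomorphism. Since $\mu(h(v))\le\mu(v)$, the map $\mu$ remains a progress measure on $S_{h,1}$. ∎

The first argument uses the breakpoint idea of Miyano and Hayashi [12]. The second case is common knowledge of the state (compare [2]) and is included for completeness.

With a co-Büchi objective, the players can afford to fail once and start again. This already gives a counterexample, though one with large cores.

**Proposition 5.** *Every safety arena $G$ is equisolvable with a co-Büchi arena in which all d-states of all strategies, apart from the root, are homomorphically equivalent.*

*Proof.* Add a new initial position $\sigma$ and a new observation $\mathsf{reset}$. At $\sigma$, Nature may send any two observations and move to any position, including $\sigma$. From $\bot$, the play now moves to $q_\varepsilon$ and both players observe $\mathsf{reset}$. The objective is to visit $\bot$ finitely often.

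Under any strategy, every pair of views of length $t\ge1$ occurs with every position. So the histories of length $t$ form one d-state. Its core has one node for each position, and all these nodes are indistinguishable.

If $s$ wins $G$, apply $s$ to the observations received since the last $\mathsf{reset}$. Then $\bot$ is visited at most once. Conversely, under a winning strategy in the new arena, some history ends at $\bot$ and has no proper extension that does so. The behaviour of the players after this history and the ensuing $\mathsf{reset}$ wins $G$. Both translations preserve computable and finite-state strategies. ∎

Here the core contains all positions of $G$, which leaves room for a positive theorem about small cores. The next two sections rule this out.

## 4 Compacting a Game into One Bit

Fix an arena $G$ with $Q=\{1,\dots,m\}$ and with disjoint sets $B^1,B^2$. We shall represent one history of $G$ by a chain of histories, each of which remembers one bit.

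A *bit graph* is a bipartite graph whose edges are triples $(u^1,u^2,x)$, where $u^i$ is a vertex on side $i$ and $x\in\{0,1\}$. A *walk* always starts on side 1 and may repeat vertices and edges. It *spells* the sequence of bits on its edges.

### 4.1 Positions as walks

Put $\ell=2m+5$. The *code word* of a position $q$ is
$$w_q=(01)^{q}\,00\,(01)^{m+1-q}\,0 .$$
The code words are distinct and have length $\ell$. They begin and end with $0$ and do not contain $11$. We use two kinds of bipartite paths, each with $\ell$ edges.

- The *opening path* $O$ runs from $\triangleright^1$ to $\triangleright^2$ and spells $w_{q_\varepsilon}$. All its vertices are fresh.
- For each transition $\delta:\;q\xrightarrow{a^1,a^2\mid b^1,b^2}q'$, the path $P_\delta$ runs from $b^1$ to $b^2$. Its inner vertices are fresh.

Let $C^i$ consist of $B^i$, the side-$i$ vertices of these paths, and one more letter $\#^i$.

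A *rule* $(x;c^1,c^2;y)$ is an edge between $c^1\in C^1$ and $c^2\in C^2$ with an *old bit* $x$ and a *new bit* $y$. It will allow Nature to change the hidden bit from $x$ to $y$ while showing $c^i$ to player $i$. There are two kinds of rules.

- *Path rules* are the edges of the paths $P_\delta$. For $\delta$ as above, the old bits along $P_\delta$ spell $w_q$ and the new bits spell $w_{q'}$. The first edge is *enabled* when player 1 plays $a^1$, and the last when player 2 plays $a^2$. The other edges are always enabled.
- *Noise rules* are all tuples $(x;c^1,c^2;1)$ with $c^1=\#^1$ or $c^2=\#^2$. They are always enabled.

**Lemma 6.** *The only walk in $O$ that spells a code word is $O$ itself. The only walks along rules whose new bits spell a code word are the paths $P_\delta$.*

*Proof.* Every rule at $\#^1$ or $\#^2$ has new bit $1$. A code word begins and ends with $0$ and avoids $11$, so a walk that spells it visits neither vertex. We may therefore ignore the noise rules.

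Assign heights to the vertices of each path, starting with $0$ at its first vertex. On an edge with (new) bit $0$, the end on side 2 is higher by one. On an edge with bit $1$, it is lower by one.

Along any walk that spells $w_q$, the height rises $2q+1$ times, falls once, and then rises until the end. The total gain is $\ell-2$, and all intermediate heights lie strictly between the first and the last. In particular, each of our paths starts at height $0$, ends at height $\ell-2$, and has its inner vertices strictly in between. The heights thus agree where paths meet.

A walk that spells a code word must consequently go from height $0$ to height $\ell-2$, visiting only inner vertices on the way. So it joins the two ends of a single path and stays within that path. Both have $\ell$ edges, so they coincide. ∎

A *policy* is a pair $r$ of functions $r^i:(C^i)^+\to A^i$. It *induces* the strategy $s^i(v)=r^i(\triangleright^i v)$ in $G$. It also defines bit graphs $L_t(r)$ on words of length $t+1$. We set $L_0(r)=O$. The edges of $L_{t+1}(r)$ are the triples $(u^1c^1,u^2c^2,y)$ such that, for some $x$,

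- $(u^1,u^2,x)$ is an edge of $L_t(r)$, and
- $(x;c^1,c^2;y)$ is a rule enabled by the actions $r^1(u^1)$ and $r^2(u^2)$.

**Lemma 7.** *Let $r$ induce $s$. There is a walk from $u^1$ to $u^2$ in $L_t(r)$ that spells $w_q$ if, and only if, $u^1=\triangleright^1v^1$ and $u^2=\triangleright^2v^2$, where $v^1,v^2$ are the views of a history of length $t$ in $G$ that follows $s$ and ends at $q$.*

*Proof.* We use induction on $t$. The case $t=0$ is the first part of Lemma 6.

Let $u_0c_0,\dots,u_\ell c_\ell$ be a walk in $L_{t+1}(r)$ that spells $w_{q'}$. For each of its edges, choose an edge of $L_t(r)$ and an enabled rule that produce it. The rules form a walk $c_0,\dots,c_\ell$ whose new bits spell $w_{q'}$. By Lemma 6, this walk is $P_\delta$ for some transition $\delta:\;q\xrightarrow{a^1,a^2\mid b^1,b^2}q'$.

The chosen edges of $L_t(r)$ form a walk $u_0,\dots,u_\ell$ that spells the old bits of $P_\delta$, namely $w_q$. By induction, $u_0=\triangleright^1v^1$ and $u_\ell=\triangleright^2v^2$ for a history that follows $s$ and ends at $q$. The first and last rules are enabled, so $s^1(v^1)=a^1$ and $s^2(v^2)=a^2$. Appending $\delta$ gives the required history.

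Conversely, take a history of length $t+1$ that follows $s$, with last transition $\delta$ from $q$ to $q'$. By induction, its prefix of length $t$ gives a walk in $L_t(r)$ that spells $w_q$. Apply the $j$-th rule of $P_\delta$ to the $j$-th edge of this walk. The first and last rules are enabled because the history follows $s$. The result is the required walk in $L_{t+1}(r)$. ∎

### 4.2 Local tests

A single play sees only one edge of $L_t(r)$. We therefore ask the players to certify that certain code words do not occur.

An *answer* is a set of binary words of length at most $\ell$. A pair of answers $(Z^1,Z^2)$ *excludes* a set $F\subseteq Q$ at the bit $x$ if

1. $Z^1$ contains the empty word;
2. for all $w$ with $|w|<\ell$, $w\in Z^1$ implies $wx\in Z^2$, and $w\in Z^2$ implies $wx\in Z^1$;
3. $Z^2$ contains no $w_q$ with $q\in F$.

The *canonical answer* of a vertex $u$ in a bit graph is the set of words of length at most $\ell$ spelled by walks that end at $u$.

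**Lemma 8.** *Let $F\subseteq Q$ be nonempty.*

- *(a) Suppose the vertices of a bit graph carry answers that exclude $F$ on every edge. Then no walk spells $w_q$ with $q\in F$.*
- *(b) If there is no such walk, the canonical answers exclude $F$ on every edge.*
- *(c) No pair of answers excludes $F$ at both bits.*
- *(d) If $r$ is computable, or finite-state, then so is the map from $u$ to its canonical answer in $L_{|u|-1}(r)$.*

*Proof.* By conditions 1 and 2, the word spelled by a walk of length at most $\ell$ belongs to the answer at its last vertex. As $\ell$ is odd, condition 3 gives (a). Part (b) is immediate. For (c), apply (a) to two vertices joined by both a $0$-edge and a $1$-edge, where every word can be spelled.

In (d), computability is clear. Suppose $r$ is finite-state. For each bit $x$, the pairs $(u^1,u^2)$ that form an $x$-edge in some $L_t(r)$ are recognised by a nondeterministic finite automaton reading both words synchronously. It stores the bit and the states of the two Moore machines. Such relations are closed under converse and composition, and their projections are regular. So, for each of the finitely many words $w$, the set of $u$ whose canonical answer contains $w$ is regular. ∎

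Part (c) is what will keep the cores small. The players act alike at twins, so they fail the test at one of them, and we shall let every failure create new twins. These must stay connected to the other histories, which is the purpose of the noise rules.

Call a set of pairs *connected* if it is the edge set of a connected bipartite graph. A set of histories is connected under $\sim^1\cup\sim^2$ exactly when its set of pairs of views is connected.

**Lemma 9.** *Let $U$ be a connected set of pairs of words. For each $u\in U$, let $X_u$ be a connected set of pairs of letters, and suppose that all $X_u$ have a common element. Then $\{(u^1c^1,u^2c^2): u\in U,\ c\in X_u\}$ is connected.*

*Proof.* The extensions by the common element form a connected copy of $U$. The extensions of any fixed $u$ form a connected set that meets this copy. ∎

Every subset of $C^1\times C^2$ that contains all pairs of the noise rules is connected. By induction, the edge set of each $L_t(r)$ is therefore connected.

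### 4.3 The simulation

Each arena built below has two positions $p_0,p_1$ that hold the hidden bit. An action of player $i$ includes an action of $G$ and an answer. Three kinds of moves lead to $p_y$ while showing letters $c^1\in C^1$ and $c^2\in C^2$:

- in an *opening*, Nature picks an edge $(c^1,c^2,y)$ of $O$;
- in a *regular move* from $p_x$, Nature picks an enabled rule $(x;c^1,c^2;y)$;
- in a *free move*, Nature picks $c^1$, $c^2$ and $y$ arbitrarily.

Free moves include the other two kinds. All remaining moves show both players letters outside $C^1\cup C^2$.

We translate strategies in both directions. Given a strategy $s$ in $G$, let $r$ be a policy that induces $s$ and is constant on all words outside $\triangleright^i(B^i)^*$. The players *play $s$ canonically* if, at $p_0$ and $p_1$, player $i$ takes the longest suffix $u\in(C^i)^+$ of his view and chooses $r^i(u)$ with the canonical answer of $u$.

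Conversely, take a strategy in the new arena and a history $\tau$ at which openings are available. The actions of $G$ that the players choose after their views of $\tau$ define a *residual policy* $r_\tau$. Their answers likewise label the vertices of each $L_t(r_\tau)$. As long as regular moves are available, the extensions of $\tau$ by one opening and $t$ regular moves *realise* exactly the edges $(u^1,u^2,x)$ of $L_t(r_\tau)$. That is, they append $u^1,u^2$ to the views and end at $p_x$.

Both translations preserve computable and finite-state strategies, the first by Lemma 8(d).

**Theorem 10.** *From every safety arena $G$ one can construct an equisolvable safety arena with four positions: an initial position that is never revisited, $p_0$, $p_1$, and an observable losing sink. Solvability of such arenas is therefore undecidable.*

*Proof.* The first move is an opening. At $p_x$, Nature makes a regular move if the answers exclude $\{\bot\}$ at $x$. Otherwise the play moves to the sink.

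If $s$ wins $G$, then playing $s$ canonically avoids the sink, by Lemmas 7 and 8(b). Conversely, under a winning strategy regular moves are always available. So all edges of all graphs $L_t(r_\varepsilon)$ are realised, and the answers exclude $\{\bot\}$ on each. By Lemmas 8(a) and 7, the strategy induced by $r_\varepsilon$ wins $G$. ∎

## 5 Applications

Hiding only one bit does not by itself bound the width. We now combine the simulation with restarts, so that every d-state with two positions contains twins. We shall use the fact that, by perfect recall, the parents of the histories in a d-state all lie in one d-state.

### 5.1 Co-Büchi games without computable solutions

**Theorem 11.** *From every safety arena $G$ one can construct an equisolvable co-Büchi arena with five positions and width two. In particular, there is such an arena that has a winning strategy but no computable one.*

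*Proof.* The positions are $\iota,p_0,p_1,g_0,g_1$, and $\iota$ is initial. The objective is to visit $g_1$ finitely often. An action of player 1 also includes a *guess* in $\{0,1\}$. The moves are as follows.

- At $\iota$, Nature makes a free move.
- At $p_x$, Nature may make a regular move, or show $\mathsf{end}$ to both players and move to $g_0$.
- If the answers at $p_x$ do not exclude $\{\bot\}$ at $x$, the players have made a *mistake*, and Nature has two further options. It may make a free move. It may also show $\mathsf{alarm}$ to player 1 and $\mathsf{end}$ to player 2, and move to either $g_0$ or $g_1$.
- At $g_x$, Nature makes an opening if the guess is $x$. Any other guess is a *mistake*, and Nature then makes a free move.

*Width.* Fix any strategy. Each player can tell from his last observation whether the position is in $\{p_0,p_1\}$ or in $\{g_0,g_1\}$. So every d-state except the root has *type* $p$ or *type* $g$. We show by induction on the depth that it contains twins. The histories of length one form a single d-state, and it contains twins.

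Let $\kappa$ be a d-state that contains twins. We first check that the children of $\kappa$ of any one type form a single d-state. This follows from Lemma 9 in each of the three cases.

- From type $p$ to type $p$, all noise pairs are available at every history.
- From type $p$ to type $g$, the available pairs are $(\mathsf{end},\mathsf{end})$ and possibly $(\mathsf{alarm},\mathsf{end})$.
- From type $g$ to type $p$, the available pairs are those of $O$ or all of $C^1\times C^2$.

The players act alike at the twins in $\kappa$, so they make a mistake at one of them. For type $p$ this is Lemma 8(c). For type $g$ it holds because one guess cannot match both bits. The children of that history include twins of each type that can follow $\kappa$. This completes the induction.

*From $G$ to the new arena.* Let $s$ win $G$. The players play $s$ canonically, and player 1 guesses $1$ exactly when his last observation is $\mathsf{alarm}$.

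Suppose some guess is correct. An opening follows. By Lemmas 7 and 8(b) and induction on $t$, the play then stays on the edges of the graphs $L_t(r)$ and no mistake occurs. If it leaves $\{p_0,p_1\}$, it enters $g_0$ without an alarm, so the next guess is correct as well. Hence $g_1$ is never visited after a correct guess.

Every visit to $g_1$ comes with an alarm, so the guess made there is correct. Therefore each play visits $g_1$ at most once.

*From the new arena to $G$.* Fix a winning strategy. Some history $\tau$ following it ends in $\{g_0,g_1\}$ and has no proper extension that ends at $g_1$. Otherwise, Nature could move to $g_0$ in the second stage and then force one visit to $g_1$ after another.

Openings are available at $\tau$, and regular moves are always available at $p_0$ and $p_1$. So every edge of every $L_t(r_\tau)$ is realised. A mistake on such an edge would let Nature move to $g_1$. The answers therefore exclude $\{\bot\}$ on all these edges. By Lemmas 8(a) and 7, the strategy induced by $r_\tau$ wins $G$.

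Both directions preserve computable and finite-state strategies. The last assertion follows from Theorem 2. ∎

In the game graphs of [1], a position also records the last observations. The example has bounded width in that format too. By the proof, each d-state other than the root contains, among the children of one history, every combination of position and last observations that occurs in it. Mapping each history to such a child with the same combination is a homomorphism. So observability cannot be dropped from the finite-memory result of [1] either.

### 5.2 Büchi games without computable bounds

The number $T$ in the proof of Theorem 4 comes from König's lemma. No other argument can give an effective bound on the memory.

**Theorem 12.** *For Büchi arenas with six positions and width two, the existence of a winning strategy is undecidable. Every solvable arena of this kind has a finite-state winning strategy, but no computable function of the arena bounds the number of states needed.*

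*Proof.* Let $G$ be a reachability arena. Add to it an unreachable absorbing position $\bot$ before forming the code words and rules.

The new arena has positions $\iota,\mathit{ok},o_0,o_1,p_0,p_1$, and $\iota$ is initial. The objective is to visit $\{o_1,\mathit{ok}\}$ infinitely often. Each player's action also includes a *vote*, either $\mathsf{go}$ or $\mathsf{stop}$. Three special observations, shown to both players, announce the moves to $\iota$, to $\mathit{ok}$, and into $\{o_0,o_1\}$.

- At $\iota$ and $\mathit{ok}$, Nature moves to $o_0$ or $o_1$.
- At $o_0$, Nature makes an opening. At $o_1$, it makes a free move.
- At $p_x$, if both players vote $\mathsf{stop}$, the play moves to $\mathit{ok}$ when the answers exclude $Q\setminus\{\top\}$ at $x$, and to $\iota$ otherwise.
- At $p_x$, if both vote $\mathsf{go}$ and the answers exclude $\{\bot\}$ at $x$, Nature makes a regular move.
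- Every other case at $p_x$ is a *mistake*. Nature may then make a free move or move to $\iota$.

A *round* lasts from $o_0$ or $o_1$ until the next visit to $\iota$ or $\mathit{ok}$.

*Width.* Fix any strategy. Each d-state has one of the types $\iota$, $\mathit{ok}$, $o$ and $p$. Those of the first two types have width one. In a d-state of type $o$, every history has a twin among its siblings. The children of such a d-state form a single d-state by Lemma 9, and they include the twins created by free moves from $o_1$.

It remains to consider a d-state $\kappa'$ of type $p$ whose parents lie in a d-state $\kappa$ of type $p$. By induction, $\kappa$ contains twins. Let $K\subseteq\kappa$ be the set of parents of $\kappa'$. Wherever some player votes $\mathsf{go}$, all noise pairs are available. Hence $\kappa'$ contains all children of type $p$ of the histories in $K$. If a mistake occurs in $K$, then $\kappa'$ contains twins.

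Suppose no mistake occurs in $K$, so that both players vote $\mathsf{go}$ throughout $K$. Let $\tau\in K$ and $\tau'\sim^i\tau$. Player $i$ votes $\mathsf{go}$ at $\tau'$ too. Both histories thus have children with observations $(\#^1,\#^2)$, and these children are $\sim^i$-related. So $\tau'\in K$, and it follows that $K=\kappa$. By Lemma 8(c), a mistake occurs at one of the twins in $\kappa$, a contradiction.

*From $G$ to the new arena.* Let $s$ win $G$. By König's lemma there is a $T$ such that all histories of length $T$ that follow $s$ end at $\top$. The players play $s$ canonically, and vote $\mathsf{stop}$ once they have received $T+1$ letters of $C^i$ in the current round. Every round then ends.

A round that starts at $o_1$ has already visited the Büchi set. A round that starts at $o_0$ contains no mistake, by Lemmas 7 and 8(b) and because $\bot$ is unreachable. By the same lemmas, it ends at $\mathit{ok}$. So the strategy wins.

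*From the new arena to $G$.* Fix a winning strategy. Some history $\tau$ following it ends at $o_0$ and starts a round that cannot end at $\iota$. Otherwise, Nature could choose $o_0$ and steer to $\iota$ in every round.

Every edge of $L_t(r_\tau)$ is realised, provided all votes on the edges of the earlier graphs are $\mathsf{go}$. Some edge must carry a $\mathsf{stop}$ vote, since otherwise Nature could keep the play in $\{p_0,p_1\}$ forever. Let $T$ be least such that $L_T(r_\tau)$ has such an edge.

On each edge of $L_T(r_\tau)$ the two votes agree, because Nature could otherwise move to $\iota$. The edge set is connected, so all these votes are $\mathsf{stop}$. As the round cannot end at $\iota$, the answers exclude $Q\setminus\{\top\}$ on every edge. By Lemmas 8(a) and 7, the strategy induced by $r_\tau$ reaches $\top$ within $T$ stages.

Undecidability now follows from Theorem 2, and finite memory suffices by Theorem 4. Whether a given pair of Moore machines wins is decidable. A computable bound on their size would thus make solvability decidable. ∎

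### 5.3 The range of homomorphic retraction

**Theorem 13.** *Let $n,k\ge1$, and let $P$ be a finite nonempty set of priorities. The following are equivalent.*

1. *Every $n$-player game with priorities in $P$ that has a witness of width at most $k$ has a finite-state winning strategy.*
2. *$n=1$, or $k=1$, or $P$ is of Büchi type.*

*Proof.* Every solvable one-player game has a finite-state winning strategy [3, Section 5.1]. The other two positive cases are Theorem 4.

Otherwise, $n,k\ge2$ and $P$ contains an odd priority below an even one. Take the solvable arena without computable winning strategies from Theorem 11. Give the odd priority to $g_1$ and the even one to all other positions. Add $n-2$ players who have a single action and the observations of player 2. This changes neither the widths nor the winning strategies. The tree of any winning strategy is then a witness of width two, and no finite-state strategy wins. ∎

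## 6 Discussion

The obstacle to homomorphic retraction does not come from large progress measures. The winning strategy in Theorem 11 has a measure with two values, which records whether $g_1$ occurs now or can still occur. Suppose we add this value to the labels. If the width stayed bounded, Lemma 3 with $T=1$ would preserve the measure and yield a finite-state winning strategy. So, in the counterexample, one more bit in the labels takes the width from two to infinity. A bound on the size of d-states survives any such refinement, which is the advantage of the hypothesis in Theorem 1.

Theorem 13 classifies objectives by their priorities only. We do not know whether the undecidability in Theorem 12 persists at width two for weak automata. Our constructions also rely on cores in which both players are uncertain about the bit. We leave open the case of two-node cores in which one player always knows the position.

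## References

1. D. Berwanger, Ł. Kaiser and B. Puchala. A perfect-information construction for coordination in games. *FSTTCS 2011*, LIPIcs 13, 387–398.
2. D. Berwanger and A. B. Mathew. Infinite games with finite knowledge gaps. *Information and Computation*, 2017. arXiv:1411.5820.
3. D. Berwanger, A. B. Mathew and R. Ramanujam. A retraction theorem for distributed synthesis. arXiv preprint, April 2016.
4. D. Berwanger, A. B. Mathew and M. van den Bogaard. Hierarchical information and the synthesis of distributed strategies. *Acta Informatica*, 2018. arXiv:1506.03883.
5. D. Berwanger and M. van den Bogaard. Consensus game acceptors and iterated transductions. arXiv:1501.07131.
6. B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak and N. Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561, 2026.
7. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS 1991*, 368–377.
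8. T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing* 28(1):57–104, 1998.
9. B. Finkbeiner and S. Schewe. Uniform distributed synthesis. *LICS 2005*, 321–330.
10. P. Hell and J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.
11. D. Janin. On the (high) undecidability of distributed synthesis problems. *SOFSEM 2007*, LNCS 4362, 320–329.
12. S. Miyano and T. Hayashi. Alternating finite automata on ω-words. *Theoretical Computer Science* 32:321–330, 1984.
13. G. L. Peterson and J. H. Reif. Multiple-person alternation. *FOCS 1979*, 348–363.
14. A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS 1990*, 746–757.
15. S. Schewe. Distributed synthesis is simply undecidable. *Information Processing Letters* 114(4):203–207, 2014.
16. C. E. Shannon. A universal Turing machine with two internal states. In *Automata Studies*, Princeton University Press, 1956.
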